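# A multilevel extrapolated proximal difference-of-convex algorithm with doubled convergence rate exponents for semialgebraic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study level-bounded problems whose objective is a smooth convex function plus a possibly nonsmooth difference-of-convex (DC) function. Gao and Wen showed that their extrapolated proximal DC algorithm converges at the rate $O(k^{-(1-\theta)/(2\theta-1)})$ when an auxiliary function has Kurdyka–Łojasiewicz (KL) exponent $\theta\in(\frac12,1)$. No choice of its extrapolation parameters improves this rate in general. We therefore modify the algorithm: the subgradient is extrapolated together with the iterate, the parameters come from a line search on function values, and restarts follow a nested regularization scheme. Under the same KL assumptions, the outputs of the new method converge at least at the known rates. If the data are also semialgebraic, or locally definable in a polynomially bounded o-minimal structure, the rate improves to $O(k^{-2(1-\theta)/(2\theta-1)})$, with objective gap $O(k^{-2/(2\theta-1)})$. These are the exponents of accelerated methods for convex problems, obtained here without convexity of the objective or knowledge of $\theta$. Up to logarithmic factors, they also hold in terms of the total number of oracle calls. The constants depend on the problem and its dimension.

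**Keywords** Difference-of-convex optimization · Extrapolation · Convergence rate · Kurdyka–Łojasiewicz inequality · Lipschitz selection

**Mathematics Subject Classification** 65K05 · 90C26 · 90C30 · 03C64

## 1 Introduction

Many models in sparse recovery and statistical learning are DC programs of the form

$$\min\{\Psi(x):=f(x)+g_n(x)-g_s(x)\mid x\in\mathbb R^n\}.\tag{1.1}$$

Here $f$ is convex with $L$-Lipschitz gradient, $g_n:\mathbb R^n\to(-\infty,\infty]$ is proper, closed and convex, and $g_s:\mathbb R^n\to\mathbb R$ is convex. Throughout, $\Psi$ is level-bounded.

The classical DC algorithm [24] and its proximal version [14] replace $g_s$ by an affine minorant at each iteration. Wen, Chen and Pong [28] added extrapolation:

$$\begin{cases}y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad \xi^{k+1}\in\partial g_s(x^k),\\ x^{k+1}=\arg\min_x\left\{g_n(x)+\langle\nabla f(y^k)-\xi^{k+1},x\rangle+\frac L2\|x-y^k\|^2\right\}.\end{cases}\tag{1.2}$$

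Liu, Pong and Takeda [20] proved convergence for nonsmooth $g_s$ by means of an auxiliary function of the form

$$H(x,\xi,\nu):=f(x)+g_n(x)-\langle x,\xi\rangle+g_s^*(\xi)+\tfrac\mu2\|x-\nu\|^2,\qquad\mu>0.\tag{1.3}$$

Gao and Wen [13] combined (1.2) with the momentum schedule of [19], capped so that $\sup_k\beta_k<1$, and called the method EPDCA. They proved that the iterates converge if $H$ is a KL function. The convergence is linear if the KL exponent $\theta$ is at most $\frac12$, and

$$\|x^k-x^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)\qquad\text{if }\theta\in(\tfrac12,1).\tag{1.4}$$

The exponent in (1.4) is the one that Attouch and Bolte [2] obtained for the proximal point method, and it also appears for DC methods without extrapolation [4]. Thus (1.4) shows no gain from extrapolation. In fact, it is tight for (1.2) whatever the $\beta_k$ are (Proposition 5.2).

For convex objectives, extrapolation doubles this exponent [3, 21, 25]. For nonconvex objectives there are obstacles. When the dimension is unrestricted, the gradient method is optimal for smooth functions [9], even under the Polyak–Łojasiewicz inequality [29]. Faster methods exist when higher derivatives are Lipschitz [8], which is not assumed in (1.1). For smooth definable functions with bounded gradient trajectories, Josz [16] obtained the rate $o(1/k)$ for the smallest gradient norm along the gradient method. We know of no earlier extrapolation method that attains the convex exponents on all semialgebraic problems (1.1).

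In this paper we construct one, the multilevel extrapolated proximal DC algorithm (MEPDCA). Our contributions are as follows.

- Under the KL assumptions of [13], the outputs of MEPDCA converge, linearly if $\theta\le\frac12$ and at the rate (1.4) otherwise (Theorems 4.2 and 4.3).
- Suppose in addition that the data are *tame* (Definition 2.2), for example semialgebraic. Then, for $\theta\in(\frac12,1)$,
$$\|x^k-x^*\|=O\big(k^{-\frac{2(1-\theta)}{2\theta-1}}\big),\qquad \Psi(x^k)-\Psi(x^*)\le O\big(k^{-\frac2{2\theta-1}}\big).$$
This is our main result, Theorem 4.3(iii). On every tame problem (1.1), the objective gap and a stationarity residual are at most $O(k^{-2-\epsilon})$ for some $\epsilon>0$ (Corollary 4.1).
- For tame data, these rates persist up to logarithmic factors when $k$ counts every evaluation of $\nabla f$, of the proximal mapping of $g_n$, of a subgradient of $g_s$, and of a function value (Proposition 5.1).

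The method uses three known devices. The first is the difference of Moreau envelopes [26, 27], which [13] suggests as a direction for further work. The second is a binary search for the momentum parameter, as in [15]. The third is the accumulation of quadratic regularizers, as in [1, 18].

The key step of the analysis shows that, on a tame function, a run of extrapolated steps can stall only near a bounded number of function values. To prove it, we construct Lipschitz vector fields transversal to the level sets. Related fields arise in Lipschitz stratification theory [22, 23]. We obtain ours from the selection theorem of Fefferman and Shvartsman [12].

Section 2 collects the tools, and Sect. 3 states the algorithm. Section 4 contains the convergence analysis. Section 5 treats the oracle cost and examples, and Sect. 6 concludes.

## 2 Preliminaries

We write $\partial$ for the limiting subdifferential and $q^*$ for the conjugate of a convex function $q$. For $q$ proper, closed and convex, let

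$$e_q(z):=\min_x\{q(x)+\tfrac12\|x-z\|^2\},$$

and let $\operatorname{prox}_q(z)$ be the minimizer. Then $\nabla e_q=I-\operatorname{prox}_q$, and $2\operatorname{prox}_q-I$ is nonexpansive. An *$\varepsilon$-proximal point* of $q$ at $z$ is a point attaining this minimum up to $\varepsilon$. By strong convexity, it lies within $\sqrt{2\varepsilon}$ of $\operatorname{prox}_q(z)$.

**Definition 2.1** (*KL property*) A proper closed function $F$ has the KL property at $\bar x\in\operatorname{dom}\partial F$ if

$$\phi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1\tag{2.1}$$

for all $x$ near $\bar x$ with $F(\bar x)<F(x)<F(\bar x)+\eta$. Here $\eta>0$, and $\phi$ is continuous and concave on $[0,\eta)$, with $\phi(0)=0$ and a positive continuous derivative on $(0,\eta)$. If this holds at every point of $\operatorname{dom}\partial F$, then $F$ is a KL function. It has exponent $\theta\in[0,1)$ if one can always take $\phi(s)=cs^{1-\theta}$.

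**Lemma 2.1** (Uniformized KL property [6, Lemma 6]) *Let $F$ be constant on a compact set $\Omega$ and have the KL property at each point of $\Omega$. Then (2.1) holds with a single pair $(\phi,\eta)$ for all $\bar x\in\Omega$ and all $x$ near $\Omega$ with $F(\bar x)<F(x)<F(\bar x)+\eta$.*

We refer to [10] for o-minimal structures on the real field, and we use cell decomposition and definable choice freely. A structure is *polynomially bounded* if each definable function of one variable grows at most polynomially at infinity. The semialgebraic sets and the globally subanalytic sets are examples.

**Definition 2.2** The data of (1.1) are *tame* if the restrictions of $f$, $g_n$ and $g_s$ to all closed balls are definable in one polynomially bounded o-minimal structure.

The next lemma is a consequence of the preparation theorem. Estimates of this kind also underlie [22, 23].

**Lemma 2.2** *Let $a:\mathbb R^m\times\mathbb R\to\mathbb R$ be definable in a polynomially bounded o-minimal structure. There is a constant $C$ such that, for each $\pi\in\mathbb R^m$, there is a nonempty set $S\subset\mathbb R$ of at most $C$ points outside which $a(\pi,\cdot)$ is $C^1$ and*

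$$\operatorname{dist}(s,S)\,|\partial_sa(\pi,s)|\le C|a(\pi,s)|.$$

*Proof* By [11, Theorem 2.1], $\mathbb R^{m+1}$ is covered by finitely many definable sets, on each of which

$$a(\pi,s)=|s-\vartheta(\pi)|^r\,b(\pi)\,u(\pi,s),\qquad s\ne\vartheta(\pi),\qquad |u-1|<\tfrac12.$$

Here $r$ is a constant and $\vartheta,b,u$ are definable, all depending on the set. Let $S$ consist of the numbers $\vartheta(\pi)$, the boundary points of the fibers of these sets over $\pi$, and points that split $\mathbb R$ into intervals on which each $u(\pi,\cdot)$ is $C^1$ with monotone derivative of constant sign. Cell decomposition bounds $|S|$ independently of $\pi$.

Let $d=\operatorname{dist}(s,S)>0$. One representation is valid on all of $(s-d,s+d)$. On one side of $s$ in this interval, $|\partial_su|$ is at least its value at $s$. Hence $d|\partial_su(\pi,s)|\le1\le2u(\pi,s)$, and so $d|\partial_sa|\le(|r|+2)|a|$. □

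**Lemma 2.3** (Lipschitz selection [12, Theorem 1.1]) *There is a constant $\gamma=\gamma(n)$ with the following property. Let $F$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If the restriction of $F$ to every set of at most $2^n$ points has a $1$-Lipschitz selection, then $F$ has a $\gamma$-Lipschitz selection.*

## 3 Multilevel extrapolated proximal difference-of-convex algorithm

Dividing the data by $L$, we assume from now on that $L=1$. Put $G:=f+g_n$ and

$$\Phi:=\tfrac12(e_G-e_{g_s}),\qquad\nabla\Phi=\tfrac12(\operatorname{prox}_{g_s}-\operatorname{prox}_G).\tag{3.1}$$

The gradient $\nabla\Phi$ is $\frac12$-Lipschitz, being a quarter of the difference of two nonexpansive maps.

Every $z\in\mathbb R^n$ splits as $z=\nu+\xi$, where $\nu=\operatorname{prox}_{g_s}(z)$ and $\xi\in\partial g_s(\nu)$. Moreover,

$$\operatorname{prox}_G(z)=\arg\min_x\{f(x)+g_n(x)-\langle\xi,x\rangle+\tfrac12\|x-\nu\|^2\}.$$

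Thus evaluating $\Phi$ and $\nabla\Phi$ amounts to a proximal DC step from $\nu$. Extrapolating $z$ moves the point and the subgradient together, whereas (1.2) keeps the subgradient at $x^k$.

Exact proximal points are never needed. Indeed, $\varepsilon$-proximal points of $G$ and $g_s$ give $\Phi(z)$ up to $\varepsilon$ and $\nabla\Phi(z)$ up to $\sqrt{2\varepsilon}$.

The algorithm works in phases and uses three procedures. In each of them, $\psi$ is $\Phi$ plus a known quadratic function.

> **Basic**$(\psi,u,\sigma)$
>
> Compute $w$ with $\|w-\nabla\psi(u)\|\le\sigma$. If $\|w\|>4\sigma$, return $u-w$. Otherwise *end the phase at $u$*, abandoning all procedures in progress.

The second procedure performs the extrapolated steps. It uses computed values $\tilde\psi$ with error at most $\delta\tau^{-6}$, and computed gradients $\tilde\nabla\psi$ with error at most $\sqrt\delta\,\tau^{-6}$.

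> **Run**$(\psi,u,\delta,\tau)$
>
> Set $u_0=u$ and $v_0=0$. For $t=0,\dots,\tau-1$, find $\beta_t>0$ such that $y_t=u_t+\beta_tv_t$ and $w_t=\tilde\nabla\psi(y_t)$ satisfy
> $$\tilde\psi(y_t)-\tilde\psi(u_t)\le\langle w_t,v_t\rangle+\delta/\tau,\tag{3.2}$$
> and set
> $$u_{t+1}=y_t-w_t,\qquad v_{t+1}=v_t-w_t.\tag{3.3}$$
> As soon as a trial point or an iterate $p$ satisfies $\tilde\psi(p)\le\tilde\psi(u)-2\delta$, return $p$ (*success*). If this never happens, report *failure*.

The parameter $\beta_t$ is the first trial value that passes (3.2) in the following search. Let

$$\chi(\beta):=e^{-\beta}\Big(\tilde\psi(u_t+\beta v_t)-\tilde\psi(u_t)-\frac{\delta}{2\tau}\Big),$$

where each value is computed once and stored. Try $\beta=1,2,\dots$ up to the first integer $m$ with $\chi(m)\ge\chi(m-1)$. Then bisect $[m-1,m]$, trying each midpoint and keeping a half $[\beta',\beta'']$ with $\chi(\beta'')\ge\chi(\beta')$.

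The third procedure handles failed runs. Given $\sigma>0$ and an integer $l\ge2$, define for the levels $i=0,1,\dots$

$$\lambda_i=2^{i(i+1)}4^{-l},\quad\sigma_i=2^{-i}\sigma,\quad\delta_i=\frac{\sigma_i^2}{\lambda_i},\quad R_i=\frac{\sigma_i}{\lambda_i},\quad\tau_i=\frac{2^{i+2}}{\sqrt{\lambda_i}}.\tag{3.4}$$

> **Descent**$(\psi,c,i)$
>
> If $\lambda_i\ge\frac14$, return Basic$(\psi,c,\sigma_i)$.
>
> Otherwise set $\psi^+=\psi+\frac{\lambda_i}2\|\cdot-c\|^2$ and $u=c$. Repeat the following *pass* $4^{i+2}$ times, and then return $u$.
> 1. Call Run$(\psi^+,u,\delta_{i+1},\tau_i)$. On success, replace $u$ by the returned point. On failure, replace $u$ by Descent$(\psi^+,u,i+1)$.
> 2. If $\|u-c\|\ge\sqrt2R_i$, return $u$ at once.

> **Multilevel extrapolated proximal DC algorithm (MEPDCA)**
>
> **Input:** $z^0\in\mathbb R^n$.
>
> **for** phases $j=1,2,\dots$
> 1. Set $\sigma=2^{-j}$ and $z=z^{j-1}$.
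> 2. For rounds $l=2,3,\dots$, carry out two computations from $z$, alternating one step of each: (a) Descent$(\Phi,z,0)$, and (b) $4^{l-1}$ successive applications of Basic$(\Phi,\cdot,\sigma)$. Replace $z$ by the result of the one that finishes first.
> 3. Let $z^j$ be the point at which a call of Basic ends the phase. Output a $4^{-j}$-proximal point $\hat x^j$ of $G$ at $z^j$.
>
> **end for**

A *step* is one call of Basic or one iteration of Run, including an iteration interrupted by success. We count all steps, at all levels and in both computations. Once the first phase has ended, $x^k$ denotes the latest output after $k$ steps. If $x^k=\hat x^j$, the *residual* is

$$r_k:=2\|\nabla\Phi(z^j)\|.$$

**Remark 3.1** (i) If $\psi$ is convex, then $\beta_t=1$ passes (3.2), and (3.3) is Nesterov's iteration with momentum one. Computation (b) only serves to retain the rate (1.4) for data that are not tame.

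(ii) From (3.4),
$$\delta_i=4^{i+2}\delta_{i+1}=\lambda_iR_i^2,\qquad R_i=\tau_i\sqrt{\delta_{i+1}},\qquad R_{i+1}\le R_i/8.\tag{3.5}$$

(iii) Each $\lambda_i$ is a power of $4$. So $\lambda_i<\frac14$ implies that $\lambda_i\le\frac1{16}$ and that $\tau_i\ge16$ is an integer. These $\lambda_i$ sum to at most $\frac1{12}$. Hence every function $\psi$ that occurs satisfies $\psi\ge\Phi$ and has a $1$-Lipschitz gradient.

## 4 Convergence analysis

**Definition 4.1** A point $x$ is a *stationary point* of $\Psi$ if $0\in\nabla f(x)+\partial g_n(x)-\partial g_s(x)$.

We begin by relating $\Phi$ to the auxiliary function (1.3). For parts (i) and (ii), compare [26, 27].

**Lemma 4.1**

(i) *$\Phi$ is level-bounded. If $\nabla\Phi(z)=0$, then $x=\operatorname{prox}_G(z)$ is stationary and $\Psi(x)=2\Phi(z)$.*

(ii) *Every $\varepsilon$-proximal point $\hat x$ of $G$ at $z$ satisfies $\Psi(\hat x)\le2\Phi(z)+\varepsilon$.*

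(iii) *If $H$ is a KL function, so is $\Phi$. If $H$ has exponent $\theta$, so does $\Phi$.*

(iv) *If the data are tame, then $\Phi$ and $\nabla\Phi$ are definable on every ball.*

*Proof* Put $x=\operatorname{prox}_G(z)$, $\nu=\operatorname{prox}_{g_s}(z)$, $p=z-x$ and $\xi=z-\nu$. Then

$$p\in\partial G(x),\qquad\xi\in\partial g_s(\nu),\qquad d:=p-\xi=\nu-x=2\nabla\Phi(z).\tag{4.1}$$

Since $g_s^*(\xi)=\langle\nu,\xi\rangle-g_s(\nu)$, expanding $\|p\|^2=\|\xi+d\|^2$ and using Young's inequality gives

$$2\Phi(z)=G(x)-\langle x,\xi\rangle+g_s^*(\xi)+\tfrac12\|d\|^2\ge\Psi(x)+\tfrac12\|d\|^2.\tag{4.2}$$

(i) The function $\Psi$ is closed and level-bounded, hence bounded below. By (4.2), $x$ and $d$ are bounded on each sublevel set of $\Phi$. So are $\nu$, $\xi\in\partial g_s(\nu)$ and $z=\nu+\xi$. If $d=0$, then $\xi\in\partial G(x)\cap\partial g_s(x)$ and equality holds in (4.2).

(ii) Subtract $e_{g_s}(z)\le g_s(\hat x)+\frac12\|\hat x-z\|^2$ from $e_G(z)+\varepsilon\ge G(\hat x)+\frac12\|\hat x-z\|^2$.

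(iii) The map $\omega(z)=(x,\xi,x+d/\sqrt\mu)$ is continuous, and $H(\omega(z))=2\Phi(z)$ by (4.2). Since $\nu\in\partial g_s^*(\xi)$,
$$\big((1-\sqrt\mu)d,\ d,\ \sqrt\mu\,d\big)\in\partial H(\omega(z)).$$
Thus $\operatorname{dist}(0,\partial H(\omega(z)))$ is at most a constant times $\|\nabla\Phi(z)\|$. After rescaling $\phi$, inequality (2.1) for $H$ at $\omega(\bar z)$ gives (2.1) for $\Phi$ at $\bar z$.

(iv) Both proximal mappings send a given ball into a larger ball. The minimizations can be restricted to that ball, on which the data are definable. □

By (4.1), the residual $r_k$ measures approximate stationarity for (1.1). We next show that a run has an almost nonincreasing energy.

**Lemma 4.2** *Let $\nabla\psi$ be $1$-Lipschitz, let $\delta>0$, and let $\tau\ge16$ be an integer. The following hold for* Run$(\psi,u,\delta,\tau)$.

(i) *A returned point $p$ satisfies $\psi(p)\le\psi(u)-\delta$.*

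(ii) *If iteration $t$ is completed without success, then*
$$\psi(u_{t+1})\le\psi(u)+2\delta,\quad\|v_{t+1}\|\le3\sqrt\delta,\quad\|w_t\|\le6\sqrt\delta,\quad|\psi(y_t)-\psi(u)|\le21\delta.$$

(iii) *Each search for $\beta_t$ stops after $O(\log\tau)$ trials, with an absolute constant.*

*Proof* Replacing $\psi$ by $(\psi(\sqrt\delta\,\cdot)-\psi(u))/\delta$, we may assume that $\delta=1$ and $\psi(u)=0$. Put $\eta=1/\tau$ and $\varepsilon=\tau^{-6}$. A point that passes the success test has $\psi\le-1$, which proves (i). A point that fails it has $\psi>-\frac52$.

(ii) Let $E_t=\psi(u_t)+\frac12\|v_t\|^2$. We show by induction that $E_t\le2t\eta\le2$. Note that this implies $\|v_t\|\le3$. Smoothness gives
$$\psi(u_{t+1})\le\psi(y_t)-\tfrac12\|w_t\|^2+\varepsilon\|w_t\|.$$
Adding $\frac12\|v_t-w_t\|^2$ and using (3.2), we obtain
$$E_{t+1}\le\psi(y_t)-\langle w_t,v_t\rangle+\tfrac12\|v_t\|^2+\varepsilon\|w_t\|\le E_t+\eta+2\varepsilon+\varepsilon\|w_t\|.$$
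Since $\|w_t\|\le3+\|v_{t+1}\|$ and $\psi(u_{t+1})>-\frac52$, this forces $\|v_{t+1}\|\le4$. Hence $E_{t+1}\le E_t+\eta+9\varepsilon\le E_t+2\eta$, which completes the induction.

It follows that $\|w_t\|=\|v_t-v_{t+1}\|\le6$. By (3.2), $-\frac52<\psi(y_t)\le2+18+\eta+2\varepsilon\le21$.

(iii) For $t=0$ the first trial passes, since $v_0=0$. For $t\ge1$, part (ii) gives
$$\|\nabla\psi(u_t)\|\le\|\nabla\psi(y_{t-1})\|+\|w_{t-1}\|\le13.$$
Put
$$a(\beta)=\psi(u_t+\beta v_t)-\psi(u_t)-\eta/2,\qquad\tilde a(\beta)=e^\beta\chi(\beta),$$
so that $|a-\tilde a|\le2\varepsilon$. If the search moves on from the integer $J$ to $J+1$, then

$$\tilde a(0)=-\eta/2,\qquad\tilde a(m)<e\,\tilde a(m-1)<0\quad(1\le m\le J).\tag{4.3}$$

Without success we have $\tilde a(J)\ge-5$, so $e^J\le10\tau$. Thus there are $O(\log\tau)$ integer trials, and all trials lie in $[0,\tau]$. On this interval $a'-a$ is Lipschitz with constant $9+3(13+3\tau)\le12\tau$.

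Consider a bisection interval $[\beta',\beta'']$ of length $h\le1$. Since $\chi(\beta'')\ge\chi(\beta')$,
$$e^{-\beta''}a(\beta'')-e^{-\beta'}a(\beta')\ge-4\varepsilon e^{-\beta'}.$$
By the mean value theorem, $a'-a\ge-11\varepsilon/h$ somewhere in the interval. Hence $a'-a\ge-11\varepsilon/h-6\tau h$ at its midpoint.

A trial passes (3.2) whenever $a'-a\ge5\varepsilon-\eta/2$ there. For $\frac1{48\tau^2}<h\le\frac1{24\tau^2}$ we have
$$6\tau h\le\eta/4,\qquad 11\varepsilon/h+5\varepsilon\le533\tau^{-4}\le\eta/4.$$
So the search stops at the latest when $h$ reaches this range. □

**Lemma 4.3** *Every phase ends after finitely many steps. For phase $j$, let $\sigma=2^{-j}$, let $l_j$ be its last round, and put $\Delta_j:=\Phi(z^{j-1})-\Phi(z^j)$. Then:*

(i) *$\Delta_j\ge0$ and $\|\nabla\Phi(z^j)\|\le5\sigma$.*

(ii) *$4^{l_j}\le16+4\Delta_j/\sigma^2$ and $\|z^j-z^{j-1}\|\le32\sigma+10\Delta_j/\sigma$.*

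(iii) *Each completed pass at level $i$ lowers $\psi^+(u)$ by at least $\delta_{i+1}$. Each call* Run$(\psi^+,u,\delta,\tau)$ *satisfies*
$$\psi^+(u)\le\Phi(z^0),\qquad\delta\le\bar\delta:=4+4(\Phi(z^0)-\inf\Phi).$$

*Proof* If Basic$(\psi,u,\sigma')$ returns a point, then $\|w\|>4\sigma'$ and

$$\psi(u)-\psi(u-w)\ge\tfrac12\|w\|^2-\sigma'\|w\|\ge\sigma'\|w\|\ge4\sigma'^2.\tag{4.4}$$

We claim that a point $u$ returned by Descent$(\psi,c,i)$ satisfies

$$\psi(u)\le\psi(c)-\delta_i.\tag{4.5}$$

The recursion has finite depth, so we argue by downward induction on $i$. If $\lambda_i\ge\frac14$, then $\delta_i\le4\sigma_i^2$ and (4.4) applies. Otherwise, Lemma 4.2(i) and the induction hypothesis show that each pass lowers $\psi^+$ by at least $\delta_{i+1}$. In particular,

$$\psi(u)+\tfrac{\lambda_i}2\|u-c\|^2=\psi^+(u)\le\psi(c)\tag{4.6}$$

throughout the call. By (3.5), inequality (4.5) holds both when all passes are completed and when $\|u-c\|\ge\sqrt2R_i$.

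By (4.4) and (4.5), a completed round $l$ lowers $\Phi$ by some $\Delta\ge\delta_0=4^l\sigma^2$. Each round is finite and $\Phi$ is bounded below, so the phase ends. A completed round moves $z$ by at most $\sqrt2\Delta/\sigma$. For (b) this follows from (4.4). For (a) it follows from (4.6), because $\sqrt{2\Delta/\lambda_0}=\sqrt{2\Delta\delta_0}/\sigma$.

Now consider the last round. If (b) ends the phase, then $\|\nabla\Phi(z^j)\|\le5\sigma$. By (4.4), the round does not increase $\Phi$, and it moves $z$ by at most the decrease of $\Phi$ divided by $\sigma$.

If (a) ends the phase, let Descent$(\psi_i,c_i,i)$, $0\le i\le I$, be the calls in progress. Thus $\psi_0=\Phi$ and $c_I=z^j$. By (4.6),

$$\Phi(c_I)\le\psi_I(c_I)\le\psi_{I-1}(c_{I-1})\le\dots\le\Phi(c_0).\tag{4.7}$$

Also $\|c_{i+1}-c_i\|<\sqrt2R_i$, so $\|c_I-c_i\|\le2R_i$ by (3.5). Therefore
$$\|\nabla\Phi(c_I)\|\le\|\nabla\psi_I(c_I)\|+\sum_{i<I}\lambda_i\|c_I-c_i\|\le5\sigma_I+2\sum_{i<I}\sigma_i\le5\sigma.$$
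This proves (i). In this case the last round moves $z$ by at most $2R_0=2\cdot4^{l_j}\sigma$.

Either $l_j=2$, or round $l_j-1$ was completed and $\Delta_j\ge4^{l_j-1}\sigma^2$. This gives the first bound in (ii), and adding the displacements of all rounds gives the second.

Finally, (4.7) holds for the calls in progress at any moment. With (4.6), it gives $\psi^+(u)\le\Phi(z^0)$. Moreover $\delta\le4^{l_j}\sigma^2\le\bar\delta$ by (ii). This proves (iii). □

**Theorem 4.1** (Global subsequential convergence) *The sequence $\{x^k\}$ generated by MEPDCA is bounded, $r_k\to0$, and every accumulation point of $\{x^k\}$ is a stationary point of $\Psi$.*

*Proof* By Lemmas 4.1(i) and 4.3(i), $\{z^j\}$ is bounded and $\nabla\Phi(z^j)\to0$. Moreover,

$$\|\hat x^j-\operatorname{prox}_G(z^j)\|\le\sqrt2\cdot2^{-j}.\tag{4.8}$$

So every accumulation point has the form $\operatorname{prox}_G(\bar z)$ with $\nabla\Phi(\bar z)=0$, and Lemma 4.1(i) applies. □

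The next two propositions are the source of the acceleration. The first provides a Lipschitz field of ascent directions near all but a few levels. Its constant does not depend on any of the scales involved.

**Proposition 4.1** *Let the data be tame and let $B$ be a closed ball. There is a constant $C_0$ with the following property. Let $\psi=\Phi+q$, where $q$ is a polynomial of degree at most two, and let $c\in\mathbb R^n$ and $\rho,\kappa>0$. Put*
$$Z(s):=\{y\in B:\|y-c\|\le\rho,\ |\psi(y)-s|\le\kappa\}.$$
*Then there is a set $X\subset\mathbb R$, covered by $C_0$ intervals of length $\kappa$, such that for each $s\notin X$ some $\gamma$-Lipschitz map $V:Z(s)\to\mathbb R^n$ satisfies*

$$\|V(y)\|\le\rho,\qquad\langle\nabla\psi(y),V(y)\rangle\ge\kappa\qquad(y\in Z(s)).\tag{4.9}$$

*Proof* Let $m=2^n$. Call a tuple $(y_1,\dots,y_m)\in Z(s)^m$ *blocked* if there are no vectors $V_1,\dots,V_m$ with

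$$\|V_i\|\le\rho,\qquad\|V_i-V_{i'}\|\le\|y_i-y_{i'}\|,\qquad\langle\nabla\psi(y_i),V_i\rangle\ge\kappa\tag{4.10}$$

for all $i,i'$. Let $X$ be the set of those $s$ for which a blocked tuple exists. For $s\notin X$, Lemma 2.3 applies to
$$F(y)=\{V:\|V\|\le\rho,\ \langle\nabla\psi(y),V\rangle\ge\kappa\},\qquad y\in Z(s),$$
and yields (4.9). It remains to cover $X$.

Let $\pi$ collect $c$, $\rho$, $\kappa$ and the coefficients of $q$. By Lemma 4.1(iv), being blocked is a definable condition on $(\pi,s,y_1,\dots,y_m)$. Definable choice gives, for each $s\in X$, a blocked tuple $(y_i(s))$ that depends definably on $(\pi,s)$.

Apply Lemma 2.2 to the coordinates of $y_i(s)-c$, to those of $y_i(s)-y_{i'}(s)$, and to $\psi(y_i(s))-s$, all extended by zero outside $X$. Let $S$ be the union of the resulting finite sets and the boundary of $X$. There is a constant $C$, independent of $\pi$, such that $|S|\le C$ and the following holds. For $s\in X$ with $d=\operatorname{dist}(s,S)>0$,
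$$d\|\dot y_i\|\le C\rho,\qquad d\|\dot y_i-\dot y_{i'}\|\le C\|y_i-y_{i'}\|,\qquad d\,|\langle\nabla\psi(y_i),\dot y_i\rangle-1|\le C\kappa,$$
where the dot denotes the derivative in $s$.

The vectors $V_i=(d/C)\dot y_i$ therefore satisfy the first two conditions in (4.10), and $\langle\nabla\psi(y_i),V_i\rangle\ge d/C-\kappa$. Since the tuple is blocked, $d<2C\kappa$. Thus $X$ lies within distance $2C\kappa$ of a set of at most $C$ points. □

**Proposition 4.2** *Phase $j$ takes $O(1+4^j\Delta_j)$ steps. If the data are tame, it takes $O(1+2^j\sqrt{\Delta_j})$ steps. The constants do not depend on $j$.*

*Proof* Because of computation (b), round $l$ takes $O(4^l)$ steps. The first claim follows from Lemma 4.3(ii). By the same lemma, the second follows once we show that, for tame data, computation (a) takes $O(2^l)$ steps.

Let $B$ be a closed ball containing $\{\Phi\le\Phi(z^0)+21\bar\delta\}$. By Lemmas 4.2(ii) and 4.3(iii), in every run it contains the starting point, and the points $y_t$ and $u_{t+1}$ of each iteration completed without success.

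*Part 1: the trial values of $\beta$ are uniformly bounded.* Suppose that a search in Run$(\psi,u,\delta,\tau)$ moves on from the integer $J$ to $J+1$. Let
$$a(\beta)=\psi(u_t+\beta v_t)-\psi(u_t)-\delta/(2\tau).$$
By (4.3), the computed values of $a$ at $0,\dots,J$ have relative error at most $4\tau^{-5}$. Hence
$$a(m)<2a(m-1)<0\qquad(1\le m\le J).$$
In particular $u_t+Jv_t\in B$, so $u_t+\beta v_t\in B$ for all $\beta\in[0,J]$.

On $[0,J]$, the function $a$ thus agrees with a member of one fixed definable family. This family is $\beta\mapsto(\Phi+q)(p+\beta v)$, extended by zero when $p+\beta v\notin B$, with parameters $p$, $v$ and the coefficients of $q$. Let $C$ and $S$ be given by Lemma 2.2.

If some interval $[m-1,m]$ with $1\le m\le J$ were at distance at least $2C$ from $S$, then $|a'|\le|a|/2$ on it. This would give $|a(m)|\le\sqrt e\,|a(m-1)|$, a contradiction. Therefore $J\le C(4C+2)$, and all trial values are bounded by a constant $\bar\beta$.

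*Part 2: each call of Descent has boundedly many failed runs.* Fix a call at level $i$, with center $c$ and $\lambda_i<\frac14$. Write $\delta=\delta_{i+1}$ and $\tau=\tau_i$, and set
$$b=6+3\bar\beta,\qquad\rho=(b+2)\tau\sqrt\delta,\qquad K=21+4(b+2)+3\gamma b.$$
Let $X$ be the set that Proposition 4.1 gives for $\psi^+$, $c$, $\rho$ and $\kappa=K\delta$. It is the same set for all passes of this call.

Suppose that a run from $u$ fails. We claim that $s:=\psi^+(u)$ belongs to $X$. By Lemma 4.2(ii),
$$\|y_t-y_{t-1}\|=\|\beta_tv_t-w_{t-1}\|\le b\sqrt\delta.$$
Also $y_0=u$ and $\|u-c\|<\sqrt2R_i=\sqrt2\,\tau\sqrt\delta$. Hence $y_0,\dots,y_{\tau-1}\in Z(s)$.

If $s\notin X$, take $V$ as in (4.9). Since $w_t=v_t-v_{t+1}$ and $v_0=0$, summation by parts gives
$$\sum_{t=0}^{\tau-1}\langle w_t,V(y_t)\rangle=\sum_{t=1}^{\tau-1}\langle v_t,V(y_t)-V(y_{t-1})\rangle-\langle v_\tau,V(y_{\tau-1})\rangle\le3\gamma b\tau\delta+3\rho\sqrt\delta.$$
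Replacing each $w_t$ by $\nabla\psi^+(y_t)$ changes the left side by at most $\tau^{-5}\rho\sqrt\delta$. Therefore (4.9) yields
$$K\tau\delta\le3\gamma b\tau\delta+4\rho\sqrt\delta=\big(3\gamma b+4(b+2)\big)\tau\delta.$$
This contradicts the choice of $K$ and proves the claim.

By Lemma 4.3(iii), the values $\psi^+(u)$ at the starts of different passes differ by at least $\delta$. So at most $N:=C_0(K+1)$ of them lie in $X$, and the call has at most $N$ failed runs. The number $N$ is independent of $i$, $l$ and $j$.

*Part 3: summing over the levels.* By Part 2, a round contains at most $N^i$ calls at level $i$. Consider such a call with $\lambda_i<\frac14$. Its runs, together with the calls of Basic at level $i+1$ that it triggers, take at most
$$4^{i+2}(\tau_i+1)\le2\cdot8^{i+2}\,2^{-i(i+1)/2}\,2^l$$
steps. Computation (a) therefore takes at most
$$2^l\cdot128\sum_{i\ge0}(8N)^i\,2^{-i(i+1)/2}$$
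steps. The series converges for every $N$, which completes the proof. □

The superlinear growth of $\log\lambda_i$ in (3.4) is what allows the algorithm to run without knowing $N$. We now turn to the whole sequence.

**Theorem 4.2** (Global convergence) *If $H$ is a KL function, then the sequence $\{x^k\}$ generated by MEPDCA converges to a stationary point $x^*$ of $\Psi$, and $\sum_k\|x^{k+1}-x^k\|<\infty$.*

*Proof* By Lemma 4.1(iii), $\Phi$ is a KL function. Let $\zeta=\lim_j\Phi(z^j)$ and $s_j=\Phi(z^j)-\zeta\ge0$. The set of accumulation points of $\{z^j\}$ is compact, and $\Phi=\zeta$ on it. By Lemmas 2.1 and 4.3(i), for all large $j$ either $s_j=0$ or

$$\phi'(s_j)\ge2^j/5.\tag{4.11}$$

In both cases, concavity of $\phi$ gives $\phi(s_j)-\phi(s_{j+1})\ge2^j\Delta_{j+1}/5$. Lemma 4.3(ii) then yields, for large $j$,

$$\sum_{i>j}\|z^i-z^{i-1}\|\le32\cdot2^{-j}+100\,\phi(s_j).\tag{4.12}$$

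Thus $\{z^j\}$ has finite length and converges to a point $z^*$ with $\nabla\Phi(z^*)=0$. By (4.8) and the nonexpansiveness of $\operatorname{prox}_G$, the sequence $\{\hat x^j\}$ has finite length and converges to $x^*=\operatorname{prox}_G(z^*)$. By Lemma 4.1(i), $x^*$ is stationary and $\Psi(x^*)=2\zeta$. □

**Theorem 4.3** (Rate of convergence) *Let $H$ be a KL function with exponent $\theta\in[0,1)$. Let $\{x^k\}$ be generated by MEPDCA, and let $x^*$ be its limit.*

(i) *If $\theta\le\frac12$, then $\|x^k-x^*\|=O(\eta^k)$ for some $\eta\in(0,1)$.*

(ii) *If $\theta>\frac12$, then $\|x^k-x^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)$.*

(iii) *If $\theta>\frac12$ and the data are tame, there is a constant $C$ such that, for all large $k$,*

$$\|x^k-x^*\|\le Ck^{-\frac{2(1-\theta)}{2\theta-1}},\qquad\Psi(x^k)-\Psi(x^*)\le Ck^{-\frac2{2\theta-1}},\qquad r_k\le Ck^{-\frac{2\theta}{2\theta-1}}.\tag{4.13}$$

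*Proof* A KL exponent can always be increased, so we may assume $\theta\ge\frac12$. Since $z^j\to z^*$, inequalities (4.11) and (4.12) hold with $\phi(s)=cs^{1-\theta}$. From (4.11),
$$\Delta_{j+1}\le s_j=O(2^{-j/\theta}).$$
Combining this with (4.8), (4.12) and Lemmas 4.1(ii) and 4.3(i), we obtain

$$\|\hat x^j-x^*\|=O\big(2^{-j\frac{1-\theta}\theta}\big),\quad\Psi(\hat x^j)-\Psi(x^*)\le O\big(2^{-j/\theta}\big),\quad\|\nabla\Phi(z^j)\|=O(2^{-j}).\tag{4.14}$$

Let $k_j$ be the total number of steps in phases $1,\dots,j$. Then $x^k=\hat x^j$ for $k_j\le k<k_{j+1}$. We bound $k_{j+1}$ by Proposition 4.2.

(i) For $\theta=\frac12$, the numbers $4^j\Delta_j$ are bounded. So $k_{j+1}=O(j)$, and (4.14) gives linear convergence.

(ii) Phase $j$ takes $O(2^{j(2\theta-1)/\theta})$ steps. Summing the geometric series gives the same bound for $k_{j+1}$. Hence $2^{-j}=O(k^{-\theta/(2\theta-1)})$ for $k<k_{j+1}$, and we substitute this into (4.14).

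(iii) Phase $j$ now takes $O(2^{j(2\theta-1)/(2\theta)})$ steps, so

$$k_{j+1}=O\big(2^{j\frac{2\theta-1}{2\theta}}\big).\tag{4.15}$$

Hence $2^{-j}=O(k^{-2\theta/(2\theta-1)})$ for $k<k_{j+1}$, and (4.14) becomes (4.13). □

**Corollary 4.1** *If the data are tame, then $\{x^k\}$ converges to a stationary point $x^*$, and there is $\epsilon>0$ such that $\Psi(x^k)-\Psi(x^*)\le O(k^{-2-\epsilon})$ and $r_k=O(k^{-2-\epsilon})$.*

*Proof* The last two proofs use $H$ only to obtain the KL property of $\Phi$. A $C^1$ function definable in a polynomially bounded structure has this property at each point with a power function $\phi$ [17]. By Lemma 4.1(iv), this applies to $\Phi$. So the sequence converges, and (4.13) holds for some $\theta\in(\frac12,1)$. Both $2/(2\theta-1)$ and $2\theta/(2\theta-1)$ exceed $2$. □

## 5 Oracle cost and examples

A step of MEPDCA involves a line search and inexact proximal subproblems, so a fair comparison with (1.2) must count this work. By an *oracle call* we mean one evaluation of $\nabla f$, of a proximal mapping of $g_n$, of a subgradient of $g_s$, or of the value of $f$, $g_n$ or $g_s$. Apart from the function values, these are the operations used in (1.2).

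**Proposition 5.1** *Under the assumptions of Theorem 4.3(iii), MEPDCA can be implemented so that its latest output after $M$ oracle calls satisfies (4.13) with $k$ replaced by $M/\log^2M$, for all large $M$.*

*Proof* By Part 1 of the proof of Proposition 4.2, all trial points lie in a fixed bounded set. So do the centers $c$ and the starting points of Basic. Hence the gradient steps from these points are bounded too, and $\Phi$ is evaluated only on a bounded set.

On that set, an $\varepsilon$-proximal point of $G$ at $z$ is obtained by $O(\log(1/\varepsilon))$ iterations of
$$x\leftarrow\operatorname{prox}_{g_n/2}\big(\tfrac12(x+z-\nabla f(x))\big),$$
started at $z$. Indeed, this is the proximal gradient method with a $1$-strongly convex and $2$-smooth differentiable part [5, Theorem 10.29].

An $\varepsilon$-proximal point of $g_s$ is obtained by the ellipsoid method from $O(n^2\log(1/\varepsilon))$ values and subgradients [7, Section 2.2]. As the initial ball one can take the ball of radius $\|\xi\|+1$ about $z$, for any $\xi\in\partial g_s(z)$.

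In phase $j$, Lemma 4.3(ii) gives $l\le j+O(1)$. Every level that occurs has $i\le l$ and $\lambda_i\le4^i$. By (3.4), all $\tau_i$ are therefore at most $2^{O(j)}$, and all required accuracies are at least $2^{-O(j)}$. By Lemma 4.2(iii), a step needs $O(j)$ evaluations of $\Phi$ and $\nabla\Phi$, each costing $O(j)$ oracle calls.

Put $\alpha=(2\theta-1)/(2\theta)$. By (4.15), if $\hat x^j$ is the latest output after $M$ calls, then $M=O(j^22^{\alpha j})$. Either $2^{\alpha j}\ge M$ or $j=O(\log M)$. In both cases $2^{-j}=O((\log^2M/M)^{1/\alpha})$, and (4.14) gives the claim. □

The next result shows why iteration (1.2) had to be changed.

**Proposition 5.2** *For every rational $\theta\in(\frac12,1)$ there is a semialgebraic instance of (1.1), with $n=1$ and $L=1$, for which $H$ has exponent $\theta$ and the following holds. For every $x^0>0$ and every real sequence $\{\beta_k\}$, the iterates (1.2) satisfy $|x^k-x^*|\sim ck^{-(1-\theta)/(2\theta-1)}$ for some $c>0$.*

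*Proof* Let $p=1/(1-\theta)>2$, and take $f(x)=g_s(x)=x^2/2$ and $g_n(x)=|x|^p/p$. Then $x^*=0$ and
$$H(x,\xi,\nu)=|x|^p/p+\tfrac12(x-\xi)^2+\tfrac\mu2(x-\nu)^2.$$
In the variables $(x,x-\xi,x-\nu)$ this is a separable sum of powers, and it has exponent $1-1/p=\theta$.

The point $y^k$ cancels from the optimality condition of (1.2), which becomes
$$x^{k+1}+(x^{k+1})^{p-1}=x^k.$$
Thus $x^k\downarrow0$ and $(x^{k+1})^{2-p}-(x^k)^{2-p}\to p-2$. It follows that $x^k\sim((p-2)k)^{-1/(p-2)}$, and $1/(p-2)=(1-\theta)/(2\theta-1)$. □

For $p=4$, for example, the error of EPDCA is of exact order $k^{-1/2}$. The error of MEPDCA is $O(k^{-1})$ after $k$ steps, and $O(M^{-1}\log^2M)$ after $M$ oracle calls.

Both models tested in [13] have tame data. They combine $f(x)=\frac12\|Ax-b\|^2$ with one of the following regularizers.

- The $\ell_{1-2}$ regularizer, where $g_n=\lambda\|\cdot\|_1$ and $g_s=\lambda\|\cdot\|$. These data are semialgebraic, and $\Psi$ is level-bounded when $A$ has no zero column [13].
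- The logarithmic regularizer, where $g_n=\frac\lambda\epsilon\|\cdot\|_1$ and $g_s(x)=\lambda\sum_i\big(|x_i|/\epsilon-\log(1+|x_i|/\epsilon)\big)$. These data are globally subanalytic on every ball, and $\Psi$ is level-bounded.

Corollary 4.1 therefore applies to both. Neither needs the ellipsoid method, since $\operatorname{prox}_{g_s}$ is block soft-thresholding in the first case and reduces to scalar quadratic equations in the second.

## 6 Conclusion

The rate (1.4) cannot be improved in general by tuning the extrapolation parameters of EPDCA. The modified method MEPDCA retains convergence and the known rates under the KL assumptions of [13]. On tame level-bounded DC problems, it doubles the exponent of the sublinear rate without using the KL exponent.

These results are asymptotic. The constants in Proposition 4.2 depend on the dimension and on the definable description of the data, and they may be very large. We report no numerical experiments, and we do not claim that (4.13) is optimal for a fixed tame problem. It remains to be seen whether the same rates can be reached without the nested regularization, and whether the logarithmic factors in Proposition 5.1 can be removed.
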